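# A Nonmonotone Trust Region Method for Curved Valleys and the Worst-Case Cost of Bounding Uphill Steps

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nonmonotone and filter techniques are used in the belief that they accelerate Newton-type methods in narrow curved valleys. We prove a quantitative form of this belief. The objective is assumed to be bounded below, to have Hessian norm at most $\kappa$ near the initial level set, and to have an $L$-Lipschitz Hessian there in some local coordinates with bounded second derivatives. The algorithm does not know these coordinates. We give a trust region method, using exact Hessians and nested tests on the gradient norm, that finds an $\varepsilon$-stationary point in $O(\varepsilon^{-3/2})\exp(O((\ln\ln(\kappa/\varepsilon))^2))$ evaluations. In contrast, any deterministic or randomized method that evaluates derivatives only where $f\le f(x_0)+U$, with $U$ fixed, needs $\Omega(\kappa^{1/4})$ iterations on some Rosenbrock-type function in sufficiently high dimension, even with exact line searches. For fixed accuracy and $f(x_0)-\inf f\le U\le\kappa^{1-\beta}$, the bounds match at order $(\kappa/U)^{1/4}$. Quadratic convergence is proved when the objective is strongly convex in the unknown coordinates.

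**Keywords:** unconstrained optimization; nonmonotone trust region; filter; curved valley; evaluation complexity; lower bound

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ is twice continuously differentiable, with gradient $g(x)$ and Hessian $H(x)$. A classical trust region method accepts a trial point only if it lowers $f$. This forces short steps when the iterates must follow a curved valley with steep walls. The standard example is the Rosenbrock-type function

$$f(t,w)=\frac a2(t-T)^2+\frac\sigma2\|w-\psi(t)\|^2,\qquad (t,w)\in\mathbb R\times\mathbb R^{n-1},\tag{2}$$

where $\psi$ is a smooth curve and $\sigma$ is large.

Several techniques relax the descent requirement. Chamberlain et al. [1] introduced the watchdog technique in 1982. Grippo et al. [2] replaced $f(x_k)$ in the acceptance test by a maximum of recent values, Deng et al. [3] brought this idea to trust regions, and Zhang and Hager [4] used an average instead. Gould et al. [5] proposed a filter that accepts a point according to its gradient, subject to a ceiling on $f$.

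More recently, Qu et al. [6] combined a gradient filter with a nonmonotone reference value and an adaptive radius. They motivate nonmonotonicity by a better rate of convergence and support this with experiments. Their theorems, however, state properties that monotone methods also have. The same is true of the complexity bounds in [7,8], which have the order of their monotone counterparts. Two questions therefore arise. Can a nonmonotone method be provably faster than every monotone method on a natural class of functions? If so, how far uphill must it go?

The usual theory does not answer these questions. Cubic regularization needs $O(\sqrt{L_f}\,\varepsilon^{-3/2})$ evaluations, where $L_f$ is the Lipschitz constant of $H$ [9], and this is optimal over all functions with that constant [10]. For (2), however, $L_f$ is of order $\sigma$. Agarwal et al. [11] replaced $L_f$ by the corresponding constant for the composition of $f$ with a retraction, but their method must be given the retraction.

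There are also results aimed directly at valleys. Jarre [12] showed that piecewise linear descent paths for Nesterov's Chebyshev–Rosenbrock function can require exponentially many segments. That result restricts the path, rather than the information available to a method. Following a long step by corrections is an old idea, found in the ravine method [13] and in second-order corrections [14]. Davis et al. [15] analyzed it locally for gradient descent under fourth-order growth, and Transtrum and Sethna [16] reported gains from curved and uphill steps in least squares.

We answer both questions for functions whose valleys can be straightened by unknown local changes of variables (Assumptions 1 and 2). Let $F$ bound $f(x_0)-\inf f$, let $\kappa$ bound the Hessian near the initial level set, and let $L$ be the Lipschitz constant of the Hessian after straightening. With $\chi=16+(\kappa+2L)/\varepsilon$, the new method finds a point with $\|g\|\le\varepsilon$ in at most

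$$e^{C(\ln\ln\chi)^2}\left(1+\frac F\varepsilon+\frac{F\sqrt L}{\varepsilon^{3/2}}\right)\tag{3}$$

evaluations, where $C$ is an absolute constant. The first factor grows more slowly than any power of $\kappa$.

Conversely, for large $\kappa$ and large dimension, every method that uses derivatives only where $f\le f(x_0)+U$ needs

$$\Omega\left(\frac F\varepsilon\Big(\frac{\kappa}{F+U}\Big)^{1/4}\right)\tag{4}$$

iterations on some function of the form (2). Thus nonmonotonicity removes the polynomial dependence on $\kappa$, but only if the method may rise far above $f(x_0)$. The reference values in [2–4,6] do not allow this. To our knowledge, both bounds are new.

Section 2 gives the algorithm and the assumptions. Section 3 proves the complexity bound and quadratic convergence. Section 4 proves the lower bound and shows that it is attained, and Section 5 concludes.

## 2. The New Algorithm

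Norms are Euclidean norms and the induced operator norms. At a point $x$ with $g=g(x)\neq0$, $H=H(x)$ and radius $\Delta$, the trial step $d$ is a global solution of

$$\min_{\|d\|\le\Delta}\ g^Td+\frac12d^T\Big(H+\frac{\|g\|}{\Delta}I\Big)d.\tag{5}$$

Subproblems of this kind, which combine gradient regularization [17] with a trust region, were used by Jiang et al. [18]. By the optimality conditions for the trust region subproblem [19, Section 7.2], there is $\lambda$ such that

$$(H+\lambda I)d=-g,\qquad H+\lambda I\succeq0,\qquad \lambda\ge\|g\|/\Delta,\tag{6}$$

with $\lambda=\|g\|/\Delta$ if $\|d\|<\Delta$. We write

$$\rho=\|d\|,\qquad \gamma=\lambda\rho=\|g+Hd\|>0.$$

The number $\gamma$ is the gradient norm predicted by the quadratic model.

In a curved valley, $x+d$ may lie high on a wall, with a gradient much larger than $\gamma$. We keep this point and take further steps, with radius $\rho^{3/2}$, until the prediction is nearly met. These steps can themselves climb a steeper wall, so they are treated in the same way.

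**Procedure $\mathcal P(x,\Delta,\tau)$.** A trial step with nested gradient tests.

- **Step 1.** Solve (5). Set $y_0=x+d$, $\Gamma=(1+\tau)\gamma$ and $i=0$.
- **Step 2.** If $\|g(y_i)\|\le\Gamma$, return $y_i$.
- **Step 3.** Compute $y_{i+1}=\mathcal P(y_i,\rho^{3/2},\tau/2)$. If this call fails, report failure.
- **Step 4.** Test the inequalities
$$\|g(y_{i+1})\|\le\max\{\Gamma,\rho^{1/4}\|g(y_i)\|\},\qquad \|y_{i+1}-y_0\|\le2\rho^{3/2}.\tag{7}$$
If either is violated, report failure. Otherwise increase $i$ by one and go to Step 2.

As in a filter method, the procedure judges points by their gradients and ignores function values. A watchdog test on $f$ is applied only in the outer loop.

**Algorithm 1.** A nonmonotone trust region method for curved valleys.

- **Step 0.** Choose $x_0$, $\varepsilon\ge0$ and $\Delta_0\in(0,1/16]$. Set $k=0$.
- **Step 1.** Stop if $\|g(x_k)\|\le\varepsilon$.
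- **Step 2.** Call $\mathcal P(x_k,\Delta_k,1)$. Let $\lambda_k$ and $\rho_k$ be the quantities from Step 1 of this call.
- **Step 3.** If the call returns $y$ with $f(y)\le f(x_k)-\lambda_k\rho_k^2/4$, the iteration is successful: set $x_{k+1}=y$ and $\Delta_{k+1}=\Delta_k$. Otherwise set $x_{k+1}=x_k$ and $\Delta_{k+1}=\Delta_k/2$.
- **Step 4.** Increase $k$ by one and go to Step 1.

Each call of $\mathcal P$, at any depth, solves one subproblem and evaluates $f$, $g$ and $H$ at one new point, namely $y_0$. We count this as one evaluation. The calls made in one iteration form a tree, whose root is the call in Step 2.

Let $\mathcal L=\{x:f(x)\le f(x_0)\}$, and let $\Omega$ be the set of points within distance $1$ of $\mathcal L$.

**Assumption 1.** *The function $f$ is twice continuously differentiable, $f(x_0)-\inf f\le F$, and $\|H(x)\|\le\kappa$ on $\Omega$.*

**Assumption 2.** *For each $x\in\Omega$ there is a $C^2$ map $\Phi_x$ from the unit ball to $\mathbb R^n$ such that*

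$$\Phi_x(0)=x,\qquad\Phi_x'(0)=I,\qquad\|\Phi_x''\|\le1,$$

*and $f_x=f\circ\Phi_x$ has an $L$-Lipschitz Hessian.*

The constant $1$ fixes the unit of length. The algorithm uses none of $\Phi_x$, $L$, $\kappa$ and $F$.

**Remark 1.** The choice $\Phi_x(u)=x+u$ gives the usual Lipschitz condition on the Hessian. For (2) with $\|\psi''\|\le1$, take

$$\Phi_{(t,w)}(s,v)=\big(t+s,\ w+v+\psi(t+s)-\psi(t)-\psi'(t)s\big).$$

Then $f_{(t,w)}$ is quadratic, so $L=0$ for every $\sigma$.

**Remark 2.** Consider the weighted penalty function

$$f(x)=\phi(x)+\tfrac12c(x)^TQc(x),\qquad Q\succeq0.\tag{8}$$

Suppose that $\phi$ and $c$ are $C^3$ with bounded derivatives of orders one to three. Suppose also that $J=c'(x)$ has full row rank on $\Omega$, with uniformly bounded pseudoinverse $J^+$. The map

$$z\mapsto J^+(c(z)-c(x))+(I-J^+J)(z-x)$$

vanishes at $x$, has derivative $I$ there, and has uniformly bounded second and third derivatives. By the inverse function theorem, it has an inverse $\Phi_x$ on a ball of uniform radius, with uniformly bounded derivatives of orders one to three.

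Multiplying the defining relation by $J$ gives $c(\Phi_x(u))=c(x)+Ju$. Hence $f_x$ is $\phi\circ\Phi_x$ plus a quadratic. After a change of the unit of length, Assumption 2 holds. Neither this unit nor $L$ depends on $Q$, whose eigenvalues may be spread over arbitrarily many scales.

## 3. Convergence Analysis

Assumptions 1 and 2 are in force in all lemmas of this section. The first lemma shows that the quadratic model is accurate at a point close to $x+u$, although it may be very inaccurate at $x+u$ itself.

**Lemma 1.** *Let $x\in\Omega$, $\|u\|\le1/2$ and $z=\Phi_x(u)$. Write $g=g(x)$ and $H=H(x)$. Then $\|z-x-u\|\le\|u\|^2/2$, $\|\Phi_x'(u)-I\|\le\|u\|$, and*

$$(1-\|u\|)\|g(z)\|\le\|\nabla f_x(u)\|\le(1+\|u\|)\|g(z)\|,\tag{9}$$

$$\|\nabla^2f_x(u)-\Phi_x'(u)^TH(z)\Phi_x'(u)\|\le\|g(z)\|,\tag{10}$$

$$\|\nabla f_x(u)-g-Hu\|\le\|g\|\|u\|+\tfrac L2\|u\|^2,\tag{11}$$

$$\big|f(z)-f(x)-g^Tu-\tfrac12u^THu\big|\le\tfrac12\|g\|\|u\|^2+\tfrac L6\|u\|^3.\tag{12}$$

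*Conversely, every $z$ with $e=\|z-x\|\le1/4$ equals $\Phi_x(u)$ for some $u$ with $\|u\|\le2e$ and $\|u-(z-x)\|\le2e^2$.*

**Proof.** The first two bounds follow from $\|\Phi_x''\|\le1$, and the chain rule gives (9) and (10). At $u=0$, (10) reads $\|\nabla^2f_x(0)-H\|\le\|g\|$. Taylor's theorem for $f_x$ now gives (11) and (12).

For the converse, the map $u\mapsto u+z-\Phi_x(u)$ sends the ball of radius $2e$ into itself, because $e+2e^2\le2e$. Its Lipschitz constant there is at most $2e\le1/2$. Its fixed point has the stated properties. □

The next lemma bounds the cost of an iteration, whether or not it succeeds. Define

$$W(\Lambda)=(2+4\Lambda)^{\,2+\log_{3/2}(1+2\Lambda)}.\tag{13}$$

**Lemma 2.** *For every call $\mathcal P(x,\Delta,\tau)$ made by Algorithm 1, the ball of radius $2\Delta$ about $x$ lies in $\Omega$. If $\chi\ge16$ and $(\kappa+2L)\rho_k/\lambda_k\le\chi$, then iteration $k$ uses at most $W(\Lambda)$ evaluations, where $\Lambda=\ln\chi/\ln(1/\Delta_0)$.*

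**Proof.** The first claim holds at the root because $x_k\in\mathcal L$. By (7), a child starts within $\rho+2\rho^{3/2}$ of its parent's starting point and has radius $\rho^{3/2}$. Since $\rho+4\rho^{3/2}\le2\Delta$, the claim follows by induction.

For any call, put $z=\Phi_x(d)$. From (6), (9) and (11),

$$\|y_0-z\|\le\frac{\rho^2}2,\qquad\|g(z)\|\le\frac{(1+\Delta)\gamma+L\rho^2/2}{1-\rho}\le(1+3\Delta)\gamma+L\rho^2.\tag{14}$$

Put $\xi=(\kappa+2L)\rho/\lambda$. At depth $p$ we have $\tau=2^{-p}$ and $\Delta\le4^{-p}/16$, so $3\Delta\le\tau/2$. Assumption 1 and (14) give

$$\|g(y_0)\|\le\big(1+\tfrac\tau2+\tfrac\xi2\big)\gamma.\tag{15}$$

In particular, a call with $\xi\le\tau$ has no children.

A child starts at a point whose gradient norm exceeds $\gamma$. By (6), its quantities $\rho'$ and $\lambda'$ satisfy

$$\frac{\rho'}{\lambda'}\le\frac{\rho^3}{\gamma}=\rho\cdot\frac\rho\lambda.\tag{16}$$

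Passing to a child therefore multiplies $\xi/\tau$ by at most $2\rho\le\rho^{1/2}$. At depth $p$ we have $\rho\le\Delta_0^{(3/2)^p}$. Hence $\xi/\tau\le1$ at depth $p+1$ as soon as $(3/2)^p\ge2\Lambda$. The depth of the tree is thus at most $2+\log_{3/2}(1+2\Lambda)$.

Every call has $\xi\le\chi$, so (15) gives $\|g(y_0)\|\le\chi\Gamma$. By (7), a child is started at $y_i$ only if $\Gamma<\|g(y_i)\|\le\rho^{i/4}\chi\Gamma$, which requires

$$i<\frac{4\ln\chi}{\ln(1/\rho)}\le4\Lambda.\tag{17}$$

Each call therefore has at most $1+4\Lambda$ children, and the bound follows. □

Given $\chi\ge16$, we say that a call is *regular* if

$$\Delta\le\frac{\tau^4}{(1600\ln\chi)^2},\qquad L\rho\le\frac{\tau\lambda}{16},\qquad(\kappa+2L)\rho\le\chi\lambda.\tag{18}$$

The next lemma is the main step. Its restriction on the radius involves $\kappa$ only through a logarithm.

**Lemma 3.** *A regular call $\mathcal P(x,\Delta,\tau)$ made by Algorithm 1 does not fail, and it returns a point $y$ with*

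$$f(y)\le f(x)-\lambda\rho^2/4.\tag{19}$$

*Every point evaluated by this call or its descendants has function value at most $f(x)+\kappa\Delta^4/4$.*

**Proof.** Children of a regular call are regular, by (16) and $\rho^{3/2}\le\Delta/16$. The tree is finite by Lemma 2, applied with a sufficiently large $\chi$. By induction on its height, we may assume that the statement holds for the children. Put

$$\theta=\rho^{1/4},\quad\omega=\theta^2,\quad\Delta'=\rho^{3/2}=\omega\rho,\quad z=\Phi_x(d),\quad\zeta=(1+\tau/8)\gamma.$$

From (14) and (18),

$$\theta\le\frac\tau{40},\qquad\omega\le\frac1{1600\ln\chi},\qquad(1+\rho)\|g(z)\|\le\zeta.\tag{20}$$

The algorithm cannot compute $z$. We use it as a fixed point of comparison for all the children.

*(a) Curvature near $x$.* For $\|u\|\le4\rho$, relations (6), (10) and (18) give

$$\nabla^2f_x(u)\succeq-(\lambda+\|g(x)\|+4L\rho)I\succeq-2\lambda I.$$

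Any $y$ with $\|y-x\|\le2\rho$ equals $\Phi_x(u)$ for such a $u$, and $\|\Phi_x'(u)^{-1}\|\le(1-4\rho)^{-1}$. Therefore (10) yields

$$H(y)\succeq-\big(\tfrac52\lambda+2\|g(y)\|\big)I\qquad\text{if }\|y-x\|\le2\rho.\tag{21}$$

*(b) Distance to $z$.* Write

$$G_i=\|g(y_i)\|,\qquad e_i=\|y_i-z\|,\qquad b_i=e_i+\Delta'\zeta/G_i.$$

We prove by induction on $i$ that, whenever a child is started at $y_i$, the tests (7) hold and

$$e_{i+1}\le(1+7\omega)b_i.\tag{22}$$

Assume this for all smaller indices, and suppose that $G_i>\Gamma$. Then $G_i\le\theta^{i-j}G_j$ for $j<i$, so $\sum_{j<i}1/G_j\le2\theta/G_i$. By the first inequality in (17) we have $i\le\ln\chi$, and hence $(1+7\omega)^i\le2$. Since $2e_0\le\rho^2=\omega\Delta'$, iteration of (22) gives

$$b_i\le\Delta'\Big(\omega+(1+4\theta)\frac\zeta{G_i}\Big).$$

Let $Y_i=\max\{\Gamma,\theta G_i\}$, so that $Y_i<G_i$. Then

$$\frac{G_ib_i}{\Delta'}\le Y_i\Big(\theta+(1+4\theta)\frac{1+\tau/8}{1+\tau}\Big).$$

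For $0<\tau\le1$ we have $(1+\tau/2)(1+\tau/8)/(1+\tau)\le1-5\tau/32$. The last bracket, multiplied by $1+\tau/2$, is therefore at most

$$1+\tfrac{11}2\theta-\tfrac5{32}\tau\le1-\tfrac34\theta.$$

Because $(1+5\theta^2)(1-3\theta/4)\le1$, we conclude that

$$(1+\tau/2)(1+5\omega)b_i\le\Delta'\,Y_i/G_i<\Delta'.\tag{23}$$

In particular, $e_i<\Delta'=\omega^3$ and $\|y_i-x\|\le2\rho$.

*(c) The step at $y_i$.* Let $d_i$ and $\lambda_i'$ be the step and multiplier of the child, and put $H_i=H(y_i)$. From (6) and $G_i>\gamma$,

$$G_i\le\omega\rho\lambda_i',\qquad\lambda\le G_i/\rho\le\omega\lambda_i'.$$

Thus (21) gives $H_i\succeq-3\omega\lambda_i'I$. Consequently, the matrix $P=\lambda_i'(H_i+\lambda_i'I)^{-1}$ satisfies

$$\|P\|\le(1-3\omega)^{-1},\qquad\|I-P\|\le1.$$

By Lemma 1, $z=\Phi_{y_i}(u)$ with $\|u-(z-y_i)\|\le2e_i^2$ and $\|u\|\le\rho$. Put $r=g(y_i)+H_iu$. Applying (9) and (11) at $y_i$, and using (18) and (20), we obtain

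$$\|r\|\le\zeta+\big(G_i+\tfrac L2\rho\big)\|u\|\le\zeta+\omega\lambda_i'\|u\|.$$

The equation $(H_i+\lambda_i'I)d_i=-g(y_i)$ can be written in the two forms

$$d_i=(I-P)u-Pr/\lambda_i',\qquad u-d_i=Pu+Pr/\lambda_i'.$$

Both vectors therefore have norm at most

$$\frac{(1+\omega)\|u\|+\zeta/\lambda_i'}{1-3\omega}\le\frac{(1+\omega)(1+2e_i)}{1-3\omega}\,b_i.$$

Also, $\|y_i+d_i-z\|\le\|u-d_i\|+2e_i^2$. Since $e_i\le\min\{b_i,\omega^3\}$ and $\omega\le1/1600$, it follows that

$$\max\{\|d_i\|,\ \|y_i+d_i-z\|\}\le(1+5\omega)b_i.\tag{24}$$

By (23) and (24), $\|d_i\|<\Delta'$, so $\lambda_i'=G_i/\Delta'$. The child does not fail, and its output satisfies

$$G_{i+1}\le(1+\tau/2)\lambda_i'\|d_i\|\le Y_i.$$

This is the first test in (7).

The child's own tests guarantee that $\|y_{i+1}-y_i-d_i\|\le2\|d_i\|^{3/2}\le\omega\|d_i\|$. Together with (24), this gives

$$e_{i+1}\le(1+\omega)(1+5\omega)b_i,$$

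which proves (22). By (23), it also gives $e_{i+1}\le(1+\omega)\Delta'$. Hence $\|y_{i+1}-y_0\|\le e_{i+1}+e_0\le2\Delta'$, which is the second test. The induction on $i$ is complete, and the call does not fail.

*(d) Function values.* By (6), $g^Td+\frac12d^THd\le-\lambda\rho^2/2$. Thus (12) and (18) give

$$f(z)\le f(x)-\big(\tfrac12-\tfrac\Delta2-\tfrac1{96}\big)\lambda\rho^2\le f(x)-\tfrac25\lambda\rho^2.\tag{25}$$

The returned point $y$ has $\|g(y)\|\le2\lambda\rho$ and $\|y-z\|\le2\Delta'$. Hence $z=\Phi_y(u)$ with $\|u\|\le4\omega\rho$. Applying (12) at $y$ and using (21), we get

$$f(y)\le f(z)+2\lambda\rho\|u\|+\tfrac32\lambda\|u\|^2+\tfrac L6\|u\|^3\le f(z)+9\omega\lambda\rho^2.$$

With (25), this proves (19).

Finally, Assumption 1, (14) and (25) yield

$$f(y_0)\le f(z)+\zeta\rho^2/2+\kappa\rho^4/8\le f(x)+\kappa\rho^4/8.$$

The children satisfy (19), so $f(y_i)\le f(y_0)$ for all $i$. The points evaluated by them or their descendants have value at most $f(y_0)+\kappa\rho^6/4\le f(x)+\kappa\Delta^4/4$. □

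From now on, write $f_k=f(x_k)$ and $g_k=g(x_k)$.

**Lemma 4.** *Suppose that all radii $\Delta_k$ are at least $\underline\Delta$, and let $0<\delta<\|g_0\|$. The number of iterations performed before $\|g_k\|\le\delta$ first holds is at most*

$$K(\delta)=1+\log_2\frac{\Delta_0\|g_0\|}{\underline\Delta\,\delta}+\frac{64F}{\delta\,\underline\Delta}.\tag{26}$$

**Proof.** At most $\log_2(\Delta_0/\underline\Delta)$ iterations are unsuccessful. Consider a successful iteration with $\|g_k\|>\delta$ and $\|g_{k+1}\|>\delta$. Put $\gamma_k=\lambda_k\rho_k$, so that $\|g_{k+1}\|\le2\gamma_k$.

Case 1: $\rho_k<\Delta_k/4$. Then $\lambda_k=\|g_k\|/\Delta_k$, and so $\|g_{k+1}\|\le\|g_k\|/2$.

Case 2: $\rho_k\ge\Delta_k/4$. Then $f_k-f_{k+1}\ge\gamma_k\underline\Delta/16$, while

$$1+\log_2\frac{\|g_{k+1}\|}{\|g_k\|}\le\log_2\frac{4\gamma_k}\delta\le\frac{4\gamma_k}\delta.$$

In both cases,

$$1\le\log_2\frac{\|g_k\|}{\|g_{k+1}\|}+\frac{64(f_k-f_{k+1})}{\delta\,\underline\Delta}.$$

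Summing, and adding one for the last successful iteration, gives (26). □

**Theorem 1.** *(Global Complexity) Suppose that Assumptions 1 and 2 hold and $0<\varepsilon<\|g_0\|$. Put*

$$\chi=16+\frac{\kappa+2L}\varepsilon,\qquad\underline\Delta=\min\Big\{\Delta_0,\ \frac1{2(1600\ln\chi)^2},\ \frac18\sqrt{\frac\varepsilon L}\Big\},$$

*omitting the last term if $L=0$. Algorithm 1 stops after at most*

$$W\Big(\frac{\ln\chi}{\ln(1/\Delta_0)}\Big)\,K(\varepsilon)\tag{27}$$

*evaluations. In particular:*

*(i) if $\Delta_0=1/16$, the bound (3) holds;*

*(ii) if $F$, $L$ and $\nu>0$ are fixed, $\kappa\le\varepsilon^{-\nu}$ and $\Delta_0=\sqrt\varepsilon\le1/16$, then $O(\varepsilon^{-3/2})$ evaluations suffice.*

**Proof.** Before termination, (6) gives $\rho_k/\lambda_k\le\Delta_k^2/\varepsilon$, so Lemma 2 applies to every iteration. Moreover, the root call is regular whenever

$$\Delta_k\le\min\big\{(1600\ln\chi)^{-2},\ \tfrac14\sqrt{\varepsilon/L}\big\}.\tag{28}$$

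By Lemma 3, such an iteration is successful. Therefore $\Delta_k\ge\underline\Delta$ for all $k$, and Lemma 4 gives (27).

A step of unit length along $-g_0$ shows that $\|g_0\|\le F+\kappa/2$. Consequently,

$$K(\varepsilon)=O\Big(\ln\chi+\frac F\varepsilon\Big(\frac1{\Delta_0}+\ln^2\chi+\sqrt{\frac L\varepsilon}\Big)\Big).\tag{29}$$

Since $\ln W(\Lambda)=O(\ln^2(2+\Lambda))$, statement (i) follows. In case (ii), the argument of $W$ is bounded and (29) is $O(\varepsilon^{-3/2})$. □

The order $\varepsilon^{-3/2}$ is optimal even for $\Phi_x(u)=x+u$ [10]. Statement (ii) says that curved walls of any polynomial steepness change only the constant. One consequence concerns the quadratic penalty method with a single large parameter.

**Corollary 1.** *Let $\phi$ and $c$ be $C^3$ with bounded derivatives of orders one to three, let $\phi$ be bounded below, and let $c(x_0)=0$. Suppose that, for some $b>0$, the Jacobian $c'$ has full row rank and bounded pseudoinverse on $\{\|c\|\le b\}$. Apply Algorithm 1 to $\phi+\|c\|^2/(2\varepsilon^2)$, in a suitable fixed unit of length and with the initial radius of Theorem 1(ii). As $\varepsilon\to0$, it finds, in $O(\varepsilon^{-3/2})$ evaluations, a point $x$ such that*

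$$\|c(x)\|=O(\varepsilon),\qquad\|\nabla\phi(x)+c'(x)^T\pi\|\le\varepsilon,\quad\text{where }\pi=c(x)/\varepsilon^2.$$

**Proof.** Take $F=\phi(x_0)-\inf\phi$. On $\mathcal L$ we have $\|c\|\le\sqrt{2F}\,\varepsilon$. For small $\varepsilon$ and a small fixed unit of length, $\Omega$ is therefore contained in $\{\|c\|\le b\}$. Remark 2 gives $L=O(1)$, and $\kappa=O(\varepsilon^{-2})$. The change of unit multiplies the tolerance by a constant, so Theorem 1(ii) applies. □

We next show that the region of quadratic convergence also depends on $\kappa$ only through a logarithm.

**Theorem 2.** *(Quadratic Convergence) Suppose that Assumptions 1 and 2 hold and that $\nabla^2f_x(0)\succeq\mu I$ for all $x\in\mathcal L$, where $\mu>0$. Run Algorithm 1 with $\varepsilon=0$, and put*

$$\chi=16+\frac{\kappa+2L}\mu,\qquad\underline\Delta=\min\Big\{\Delta_0,\ \frac1{2(1600\ln\chi)^2},\ \frac\mu{32L}\Big\},$$

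*omitting the last term if $L=0$. Each iteration uses at most $W(\ln\chi/\ln(1/\Delta_0))$ evaluations, and at most $\log_2(\Delta_0/\underline\Delta)$ iterations are unsuccessful. The inequality $\|g_k\|\le\mu\underline\Delta/4$ holds initially or after at most $K(\mu\underline\Delta/4)$ iterations. From then on, every successful iteration satisfies*

$$\|g_{k+1}\|\le\frac{2}{\mu\underline\Delta}\|g_k\|^2\le\frac12\|g_k\|.\tag{30}$$

**Proof.** By (10), $H(x_k)\succeq(\mu-\|g_k\|)I$. Since $\lambda_k\ge\|g_k\|$, we have $H(x_k)+\lambda_kI\succeq\mu I$. Thus $\rho_k\le\|g_k\|/\mu$ and $\rho_k/\lambda_k\le\Delta_k/\mu$.

Lemma 2 gives the cost of an iteration. The root is regular when $\Delta_k\le\min\{(1600\ln\chi)^{-2},\mu/(16L)\}$, so $\Delta_k\ge\underline\Delta$ by Lemma 3, and Lemma 4 applies. Once $\|g_k\|\le\mu\underline\Delta/4$, the step is interior and $\lambda_k=\|g_k\|/\Delta_k$. Now $\|g_{k+1}\|\le2\lambda_k\rho_k$ gives (30). □

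## 4. Comparison with Methods That Bound Their Uphill Steps

We compare Algorithm 1 with the following class of methods. Fix $U\ge0$ and an integer $M\ge0$. A *method with allowance $U$* starts at $x_0=0$, where it knows all derivatives of $f$. Each iteration has two parts.

1. The method adaptively chooses up to $M$ affine subspaces, each of dimension at most $M$, and learns the values of $f$ on them.
2. It chooses a trial point and learns its function value. If this value is at most $f(x_0)+U$, it also learns all derivatives of $f$ there.

The method may be randomized, may use its entire history, and may know all constants of the problem. Part 1 permits exact line searches and exact searches in subspaces.

**Remark 3.** Monotone methods, and methods using the reference values of [2–4], have allowance $0$ when derivatives are evaluated only at accepted points. So does the version of the algorithm analyzed in [6], in which the filter is consulted only when the trust region ratio is positive. A filter method that computes derivatives only below a ceiling $f_{\sup}$ has allowance $f_{\sup}-f(x_0)$. A method that uses gradients at high rejected points has a correspondingly larger allowance.

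The proof below hides the valley in a sequence of random orthogonal directions, a standard device in oracle lower bounds [10,20]. Here the allowance is what prevents a method from discovering them early.

**Theorem 3.** *(Lower Bound) Let $0<\varepsilon\le F/2$ and $\kappa\ge40(F+U)$, and suppose that*

$$N=\Big\lfloor\frac F{20\varepsilon}\Big(\frac\kappa{F+U}\Big)^{1/4}\Big\rfloor-1\ge1.$$

*If $n$ is sufficiently large in terms of $N$ and $M$, then for every method with allowance $U$ there is a $C^\infty$ function of the form (2), satisfying Assumptions 1 and 2 with $L=0$, with the following property. With probability at least $1/2$, each of the first $N$ trial points has gradient norm greater than $\varepsilon$.*

**Proof.** *(a) The functions.* Put

$$T=\frac F{2\varepsilon},\qquad a=\frac{8\varepsilon^2}F,\qquad\sigma=\frac\kappa5,\qquad h=5\Big(\frac{F+U}\kappa\Big)^{1/4}.$$

Then $h\le2$, $a\le\sigma$ and $(N+1)h\le T/2$.

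Choose a $C^\infty$ function $\eta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $|\eta''|\le5$. One is obtained by smoothing a piecewise quadratic transition with second derivative $\pm9/2$. Since $\eta'(0)=\eta'(1)=0$, we have $|\eta'|\le5/2$.

For orthonormal $v_1,\dots,v_N\in\mathbb R^{n-1}$, define $f$ by (2) with

$$\psi(t)=\frac{h^2}5\sum_{i=1}^N\eta(t/h-i)\,v_i.\tag{31}$$

At each $t$, at most one term varies. Hence $\|\psi'\|\le1$ and $\|\psi''\|\le1$, and Assumption 2 holds with $L=0$ by Remark 1. Also $f(0)=F$ and $\inf f=0$.

On $\Omega$ we have $\|w-\psi(t)\|\le\sqrt{2F/\sigma}+\sqrt2<2$. Therefore

$$\|H\|\le a+\sigma(1+\|\psi'\|^2)+\sigma\|w-\psi\|\|\psi''\|\le5\sigma=\kappa,$$

so Assumption 1 holds.

Since $\partial_tf+\psi'(t)^T\nabla_wf=a(t-T)$, we have

$$\|g(t,w)\|\ge\frac{aT}{2\sqrt2}>\varepsilon\qquad\text{if }t\le T/2.\tag{32}$$

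Moreover,

$$f(t,w)\ge\frac{\sigma h^4}{72}>F+U\quad\text{and}\quad\|g(t,w)\|\ge\frac{\sigma h^2}6>\varepsilon\qquad\text{if }\|w-\psi(t)\|\ge\frac{h^2}6.\tag{33}$$

*(b) A modified interaction.* Fix the random choices of the method, and choose the orthonormal family $(v_i)$ uniformly at random. Answer all requests for function values correctly. At the end of iteration $k$, for $k=1,\dots,N$, disclose $v_k$. If derivatives are due, give those of the function obtained by keeping only the first $k$ terms of (31).

The truncated function agrees with $f$ on $\{t<(k+1)h\}$. The method therefore receives correct answers provided that, for every $k$, derivatives are due in iteration $k$ only when the trial point has $t<(k+1)h$.

During this interaction, maintain a list of vectors in $\mathbb R^{n-1}$, with span $S$. Before each request for values is answered, append unit vectors $q$, each orthogonal to the current $S$ and determined by the history, until $S$ contains the $w$-components of all requested points. Append $v_k$ when it is disclosed. The list has at most $D=N(M^2+M+2)$ members.

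Let $O$ be an orthogonal map that fixes the current $S$ pointwise. Replacing every $v_i$ by $Ov_i$ changes none of the answers given so far. Indeed, the disclosed vectors are fixed, and $\|w-O\psi(t)\|=\|w-\psi(t)\|$ for $w\in S$. By induction over the requests, the conditional law of $(v_i)$ given the history is invariant under all such $O$.

Thus, for each appended $q$ and each $i$,

$$\mathbb E\,(q^Tv_i)^2\le\frac1{n-1-D}.$$

Put $\delta=1/(24D)$. By Markov's inequality and a union bound, for large $n$ the event

$$|q^Tv_i|\le\delta\quad\text{for all appended }q\text{ and all }i\tag{34}$$

has probability at least $1/2$.

*(c) Progress on this event.* Let $(t,w)$ be the trial point of iteration $k\le N$, and write

$$w=\sum_q\alpha_qq+\sum_{j<k}\alpha_j'v_j.$$

The vectors $q$ are orthonormal, and so are the $v_j$. By (34), their joint Gram matrix is at least $(1-D\delta)I$. Therefore $\sum_q|\alpha_q|\le2\sqrt D\|w\|$, and

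$$|v_k^Tw|\le2\sqrt D\,\delta\|w\|.$$

Suppose that $t\ge(k+1)h$, so that $v_k^T\psi(t)=h^2/5$. If $\|w-\psi(t)\|<h^2/6$, then $\|w\|\le2\sqrt N\,h^2/5$ and hence $|v_k^Tw|\le h^2/30$. This gives $|v_k^T(w-\psi(t))|\ge h^2/6$, a contradiction. So (33) applies: the trial point yields no derivatives, and its gradient norm exceeds $\varepsilon$.

If instead $t<(k+1)h$, then (32) applies. On the event (34), the modified interaction therefore reproduces the true run, and all $N$ trial points have gradient norm greater than $\varepsilon$.

This holds with probability at least $1/2$ for every fixed outcome of the method's random choices. Averaging gives a fixed family $(v_i)$ with the required property. □

Algorithm 1 attains this bound when its radius is chosen according to the allowance.

**Corollary 2.** *(Matching Bounds) Fix $L\ge0$, $0<\varepsilon\le F/2$ and $\beta\in(0,1)$. Let $\kappa$ be sufficiently large and $F\le U\le\kappa^{1-\beta}$. Consider all functions, in all dimensions, that satisfy Assumptions 1 and 2. The least number of iterations in which a method with allowance $U$ can guarantee a trial point with $\|g\|\le\varepsilon$, with probability greater than $1/2$, is*

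$$\Theta\Big(\frac F\varepsilon\Big(\frac\kappa U\Big)^{1/4}\Big),$$

*where the constants depend only on $\beta$.*

**Proof.** The lower bound follows from Theorem 3 and $F+U\le2U$.

For the upper bound, run Algorithm 1 with $\Delta_0=(U/\kappa)^{1/4}\le\kappa^{-\beta/4}$, and regard each evaluation as one iteration. For large $\kappa$, (28) holds and $\underline\Delta=\Delta_0$, so every call is regular. By Lemma 3, every evaluated point satisfies $f\le f(x_0)+U/4$. The algorithm thus has allowance $U$.

For large $\kappa$, the argument of $W$ in (27) is at most $5/\beta$, and (29) is $O(F/(\varepsilon\Delta_0))$. □

## 5. Conclusions

For objectives that satisfy Assumptions 1 and 2, we have shown the following.

(1) A trust region method with nested gradient tests keeps the order $\varepsilon^{-3/2}$ that would be available in straightened coordinates, up to a factor smaller than any power of $\kappa/\varepsilon$. It does not need to know those coordinates.

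(2) In high dimension and in the worst case, no method that uses derivatives only inside the initial level set can do this. This includes the classical nonmonotone rules as well as monotone ones.

(3) For fixed accuracy and large $\kappa$, an uphill allowance $U$ between $F$ and $\kappa^{1-\beta}$ gives a worst-case cost of exact order $(\kappa/U)^{1/4}$.

The analysis assumes exact Hessians and exact solutions of the subproblems. Its constants are very conservative, and we report no numerical experiments. We do not know whether the factor $\exp(C(\ln\ln\chi)^2)$ can be reduced to a power of $\ln\chi$, or whether a similar result holds with quasi-Newton matrices.
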